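# The Sample Complexity of Global Multiclass Classification via Local Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-class classifier can be assembled from local experts, each trained only on the examples of $R$ classes. We ask how much more training data this requires than centralized learning. For data labeled by a linear classifier in $\mathbb R^d$, we show that $\Theta(K^2d/(R\epsilon))$ examples are necessary and sufficient for expected error $\epsilon$, provided $d\ge\max\{9,\log(K/R)\}$. This is $K/R$ times the centralized requirement. For one-vs.-one classification the result holds for every $d\ge9$. The lower bound allows any number of experts, any training rules, any finite output alphabet and any decoder. Its proof uses cancellation in the simplex Hilbert transform. For classes of $N$ hypotheses with $N$ large, the worst-case overhead is $\Theta(K^2/R^2)$. It falls to $\Theta(K/R)$ if the experts share an unlabeled sample. All three rates are attained by voting on hard labels.

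## I. Introduction

Labeled data is often divided by class. A clinic has records of the conditions it treats, and a collection has images of the species it holds. Ahn, Özgür and Pilanci [1] studied how to combine classifiers trained in such silos. In their model each expert knows at most $R$ of the $K$ classes. It is correct on inputs from those classes and unreliable on all others. They proved that perfect decoding against arbitrary errors of this kind is possible exactly when every pair of classes is known to some expert, and they gave a voting decoder that achieves it.

Experts trained on finite data also make mistakes within their own classes. In the CIFAR-10 experiments of [1], the aggregated classifiers have training accuracy above 99%. Their test accuracy is 88.36% for $R=2$ and 90.82% for $R=4$, against 91.98% for a centralized model. Such a gap could have two causes:

1. the experts may be trained or combined *suboptimally*, or
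2. restricting each expert to $R$ classes may have an *unavoidable* statistical cost.

This leads to our question:

*How many labeled examples are needed to learn an accurate $K$-class classifier if every expert sees only the examples of $R$ classes, but the experts and the decoder are otherwise designed optimally?*

It is not obvious that there is any cost. No data is discarded, and one may train an expert for every set of $R$ classes. Experts may also use their answers on unfamiliar inputs to signal to the decoder. We show that in the worst case these freedoms gain only a constant factor over simple voting.

### A. Contributions

- For linear classifiers, we determine the sample complexity up to an absolute constant when $d\ge\max\{9,\min\{R+7,\log(K/R)\}\}$. For all other $d\ge9$, our bounds differ by a factor $O((K/R)^{2/(d-7)})$.
- We reduce the lower bound to an estimate for the simplex Hilbert transform [2]. This is what allows the number of experts and the size of their output alphabet to be arbitrary.
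- For large finite hypothesis classes, we show that the overhead can be $\Theta(K^2/R^2)$, the number of experts needed to cover all pairs of classes.
- We show that a shared unlabeled sample reduces this overhead to exactly $\Theta(K/R)$.

The table gives the order of $\epsilon$ times the sample complexity in these regimes.

| Hypothesis class | Centralized | Local experts | Local experts with unlabeled data |
|---|---|---|---|
| Linear in $\mathbb R^d$ | $Kd$ | $K^2d/R$ | not studied |
| $N$ hypotheses, worst case | $\log N$ | $(K/R)^2\log N$ | $(K/R)\log N$ |

## II. Problem Formulation

Throughout, $2\le R\le K$, $n\ge1$, and $\log$ is the natural logarithm. Let $\mathcal H$ be a class of functions $\mathcal X\to[K]$. A distribution $P$ of pairs $(X,Z)$ is *realizable* if $Z=h(X)$ almost surely for some $h\in\mathcal H$. The training examples $(X_1,Z_1),\dots,(X_n,Z_n)$ and the test example $(X,Z)$ are independent draws from $P$.

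**Definition 1 (Local Scheme).** A local scheme with $m$ experts and alphabet size $B$ consists of sets $\mathcal Y_1,\dots,\mathcal Y_m\subseteq[K]$ of size at most $R$ and measurable maps $f_1,\dots,f_m,g$. Expert $i$ receives the collection $T_i$ of all training examples with labels in $\mathcal Y_i$, and outputs
$$a_i=f_i(T_i,X,\omega)\in[B].$$
The prediction is $g(a_1,\dots,a_m,X,\omega)\in[K]$. Here $\omega$ is a shared random seed, independent of the data.

We write $\operatorname{err}(P)$ for the probability that the prediction differs from $Z$, taken over the training examples, the test example and $\omega$. The *sample complexity* is the least $n$ for which some scheme has $\operatorname{err}(P)\le\epsilon$ for every realizable $P$. The case $R=K$ is centralized learning.

Our upper bounds use only the following special schemes.

**Definition 2 (Voting Scheme).** Partition $[K]$ into $G=\lceil K/\lfloor R/2\rfloor\rceil\le4K/R$ groups of size at most $\lfloor R/2\rfloor$. Use one expert for the union of each two groups, so that $m\le8K^2/R^2$. Expert $i$ outputs a class in $\mathcal Y_i$. The decoder, taken from [1], returns the class $k$ that receives the largest fraction of votes among the experts with $k\in\mathcal Y_i$.

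Suppose every expert that knows $Z$ outputs $Z$. Then $Z$ receives fraction one. Every other class shares an expert with $Z$ and so receives less. Hence a voting scheme satisfies
$$\operatorname{err}(P)\le\mathbb P\big(\exists i:\ Z\in\mathcal Y_i,\ a_i\ne Z\big).\tag{1}$$

### A. Linear Setting

Here $\mathcal X=\mathbb R^d$, and the hypotheses are $x\mapsto\arg\max_k\langle w_k,x\rangle$ with $w_1,\dots,w_K\in\mathbb R^d$. Realizability includes the requirement that the maximizer is almost surely unique.

### B. Finite Setting

Here $|\mathcal H|=N$. The upper bounds hold for every such class. The lower bounds use the class $\mathcal H_N$ of coordinate maps $h_t(x)=x_t$ on $[K]^N$. This models the task of finding the correct one among $N$ given predictors.

### C. Model Justification

Definition 1 is more permissive than the model of [1], which strengthens the lower bounds. It allows abstentions, rankings and confidence scores of any fixed precision, and the decoder sees the input. Some restriction on the outputs is necessary, since one real number could encode all of $T_i$. We require only that $B$ be finite.

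## III. Paper Organization

Section IV answers the first question below, and Section V answers the other two.

1. How much data do local experts need to learn a linear classifier?
2. Can the overhead be larger for other hypothesis classes?
3. How much of it can be removed by sharing unlabeled data?

Section VI discusses limitations, and Section VII reviews earlier work. Proofs not given in the text appear in the Appendix.

## IV. Linear Setting

### A. Lower Bound

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For every $d\ge9$ and every local scheme, whatever $m$ and $B$ are, some realizable $P$ satisfies
$$\operatorname{err}(P)\ge\frac1{16}\min\left\{1,\ \frac{cK^2d}{Rn}\Big(\frac RK\Big)^{2/(d-7)}\right\}.$$
If $d\ge R+7$, the factor $(R/K)^{2/(d-7)}$ may be omitted.

All our lower bounds use the same sampling template. Take a loopless multigraph on $[K]$ with edges numbered $1,\dots,M$. Each edge $e$ carries an input $x_e$, labeled by one of the two endpoints of $e$. A further input $x_*$ has label 1. An example is drawn by choosing each edge with probability $p=1/\max\{M,2n\}$, and the index $*$ with the remaining probability.

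Call the test example *fresh* if its index is an edge that does not occur in training. Then
$$\mathbb P(\text{fresh})=Mp(1-p)^n\ge\frac{Mp}2\ge\frac14\min\{1,M/n\}.\tag{2}$$
We will choose the inputs and labels at random so that the scheme errs with probability at least $1/4$ on a fresh example. By averaging, some choice then has $\operatorname{err}(P)\ge\frac1{16}\min\{1,M/n\}$. We may always assume $m\ge3$, by adding experts with constant output.

In the linear setting, $x_e$ will lie very close to the boundary between the endpoints of $e$. It then reveals one approximate linear equation in the roughly $Kd$ unknown weights. We want the equations available to any one expert to be independent, which the following condition will ensure.

**Definition 3 (Sparsity).** A multigraph on $[K]$ is $(R,q)$-sparse if the following holds for every $S\subseteq[K]$ with $|S|\le R$: in every nonempty set of edges that all meet $S$, some vertex has degree between 1 and $q$.

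**Lemma 1.** For every integer $q\ge2$ there is an $(R,q)$-sparse multigraph with at least $\frac{qK^2}{576R}(R/K)^{2/q}$ edges. If $q\ge R$, there is one with at least $\frac{qK^2}{8R}$ edges.

Fix an $(R,q)$-sparse multigraph. For an edge $e\in[M]$ with endpoints $j<k$, define
$$u_e=(1,e,\dots,e^q)\in\mathbb R^{q+1},\qquad\varphi_e(\theta)=\langle\theta_k-\theta_j,u_e\rangle,$$
where $\theta=(\theta_1,\dots,\theta_K)\in(\mathbb R^{q+1})^K$.

**Lemma 2.** For every edge $e_0$ and every expert $i$, there is a vector $v_i$ with $\varphi_{e_0}(v_i)=1$ and $\varphi_e(v_i)=0$ for all edges $e\ne e_0$ that meet $\mathcal Y_i$.

*Proof.* It suffices to show that these functionals are linearly independent. Suppose $\sum_{e\in F}\lambda_e\varphi_e=0$, where $F$ is a nonempty set of the edges in question and every $\lambda_e\ne0$. Since $\varphi_{e_0}\ne0$, the set $F\setminus\{e_0\}$ is nonempty. Applying sparsity to it gives a vertex $k$ whose degree in $F$ is between 1 and $q+1$. The coefficient of $\theta_k$ is then a nontrivial linear relation among at most $q+1$ of the vectors $u_e$. This contradicts the nonvanishing of the Vandermonde determinant. ∎

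Thus each expert has a direction in which the boundary near $x_{e_0}$ can move without changing that expert's data. These directions differ between experts, and the experts' equations together may be highly dependent. The next lemma shows that finite outputs cannot exploit this.

For $0<\delta<1$, let $\nu_\delta$ be the distribution with density $1/(2|\tau|\log(1/\delta))$ on $\delta\le|\tau|\le1$.

**Lemma 3.** For all $m\ge3$ and $B$ there is a $\delta\in(0,1)$ with the following property. Let $\tau\sim\nu_\delta$ and $s_1,\dots,s_{m-1}\sim\mathrm{Uniform}[0,1]$ be independent, and put $s_m=\tau-\sum_{i<m}s_i$. For each $i$, let $a_i\in[B]$ be a measurable function of $(s_l)_{l\ne i}$. Then every function of $(a_1,\dots,a_m)$ differs from $\operatorname{sgn}\tau$ with probability at least $3/8$.

*Proof of Theorem 1.* Put $q=d-7\ge2d/9$. Take the multigraph from Lemma 1 and $\delta$ from Lemma 3.

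*The distribution.* Draw $\theta\sim\mathcal N(0,\kappa^2I)$, where $\kappa$ is chosen below. Independently draw $\tau_e\sim\nu_\delta$ for each edge, and put $y_e=\varphi_e(\theta)+\tau_e$.

For an edge $e$ with endpoints $j<k$, let $c_e\in\mathbb R^5$ list the coefficients of $1,t,\dots,t^4$ in $-(t-j)^2(t-k)^2$. Let $c_*$ list those of $-(t-1)^2$. Define the inputs and weights in $\mathbb R^d$ by
$$x_e=\Big(c_e,\ \frac{y_e}{k-j},\ u_e\Big),\qquad x_*=(c_*,0,0),\qquad w_l=\big(\Lambda(1,l,\dots,l^4),\ l,\ -\theta_l\big).$$
Then
$$\langle w_l,x_e\rangle=-\Lambda(l-j)^2(l-k)^2+\frac{l\,y_e}{k-j}-\langle\theta_l,u_e\rangle.$$
Choose $\Lambda$ large, depending on $\theta$ and the $\tau_e$. Then $x_*$ has label 1, and the two highest scores at $x_e$ belong to $j$ and $k$. Their difference is $\langle w_k-w_j,x_e\rangle=\tau_e$. So $x_e$ has label $k$ if $\tau_e>0$ and label $j$ otherwise, and the distribution is realizable.

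*The error on a fresh example.* Condition on $\omega$ and on sampled indices for which the test example is fresh, with edge $e_0$. Condition also on all $\tau_e$ with $e\ne e_0$. This fixes every training label. The remaining randomness is the independent pair $(\theta,\tau_{e_0})$.

Take $v_1,\dots,v_m$ from Lemma 2 and $s_1,\dots,s_m$ as in Lemma 3. Let $\theta'\sim\mathcal N(0,\kappa^2I)$ be independent of the $s_i$, and replace $(\theta,\tau_{e_0})$ by
$$\Big(\theta'-\sum_is_iv_i,\ \ \sum_is_i\Big).$$
We have $|s_i|\le m$, and the $v_i$ depend only on $i$ and $e_0$. Shifting $\mathcal N(0,\kappa^2I)$ by a vector $v$ changes it by at most $\|v\|/\kappa$ in total variation. We can therefore choose $\kappa$ so that, for every $e_0$, the replacement changes the law of the pair by at most $1/8$.

Now condition on $\theta'$. After the replacement,
$$y_{e_0}=\varphi_{e_0}(\theta')-\sum_is_i+\sum_is_i=\varphi_{e_0}(\theta'),$$
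so the test input is fixed. Apart from $x_*$, expert $i$ trains only on inputs $x_e$ for which $e\ne e_0$ meets $\mathcal Y_i$. For these edges,
$$y_e=\varphi_e(\theta')+\tau_e-\sum_{l\ne i}s_l\varphi_e(v_l).$$
Hence $a_i$ does not depend on $s_i$. A correct prediction determines the sign of $\sum_is_i$, so Lemma 3 gives error probability at least $3/8$. Undoing the replacement leaves at least $1/4$. The theorem follows from (2). ∎

### B. Upper Bound

**Theorem 2.** For every $d$, there is a voting scheme with $\operatorname{err}(P)\le\dfrac{8K^2d}{R(n+1)}$ for every realizable $P$.

*Proof.* We use the classical leave-one-out argument for support vector machines [3]. Expert $i$ minimizes $\sum_{k\in\mathcal Y_i}\|w_k\|^2$ subject to
$$\langle w_z-w_k,x\rangle\ge1\qquad\text{for all }(x,z)\in T_i,\ k\in\mathcal Y_i\setminus\{z\},$$
and predicts the class of highest score. The program is almost surely feasible, and its solution is unique.

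Solve this program with the test example added to the training set. The solution is a nonnegative combination of normals of active constraints. By Carathéodory's theorem for cones, at most $Rd$ normals are needed. If we delete an example that supplies none of them, the optimality conditions still hold. The solution is then unchanged, and it classifies the deleted example correctly if its label is in $\mathcal Y_i$.

The $n+1$ examples are exchangeable, so $\mathbb P(Z\in\mathcal Y_i,\ a_i\ne Z)\le Rd/(n+1)$. Now sum over the experts in (1). ∎

If $d\ge\max\{9,\log(K/R)\}$, then $(K/R)^{2/(d-7)}\le\exp(9)$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** Let $0<\epsilon<1/16$ and $d\ge\max\{9,\min\{R+7,\log(K/R)\}\}$. The sample complexity of learning $K$-class linear classifiers with local experts is
$$\Theta\Big(\frac{K^2d}{R\epsilon}\Big),$$
with absolute constants.

In particular, for $d\ge9$, pairwise experts need $\Theta(K^2d/\epsilon)$ examples however they are trained and combined, while a centralized learner needs $\Theta(Kd/\epsilon)$.

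## V. Finite Setting

A linear expert has only $Rd$ weights to learn, which partly offsets the number of experts. A general hypothesis class need not become simpler when restricted to $R$ labels.

### A. Labeled Data Only

**Theorem 3.** (a) For every class of $N$ hypotheses, there is a voting scheme such that every realizable $P$ has
$$\operatorname{err}(P)\le\frac{8K^2(1+\log N)}{R^2n}.$$

(b) Fix $K,R,m,B$. For all sufficiently large $N$, all $n$, and every local scheme for $\mathcal H_N$ with these parameters, some realizable $P$ has
$$\operatorname{err}(P)\ge\frac1{16}\min\Big\{1,\ \frac{K^2\log N}{64R^2n}\Big\}.$$

*Proof of (a).* Expert $i$ chooses a hypothesis $h$ consistent with $T_i$. It outputs $h(X)$ if this lies in $\mathcal Y_i$, and an arbitrary class of $\mathcal Y_i$ otherwise. A hypothesis with $P(Z\in\mathcal Y_i,\ h(X)\ne Z)>t$ is consistent with probability at most $\exp(-nt)$. Hence
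$$\mathbb P(Z\in\mathcal Y_i,\ a_i\ne Z)\le\int_0^\infty\min\{1,N\exp(-nt)\}\,dt=\frac{1+\log N}n.$$
Apply (1). ∎

The proof of (b) hides the true hypothesis among many decoys. Each expert finds some decoys consistent with its data. We show that detecting the true hypothesis would require the experts to solve multiparty set disjointness.

### B. Shared Unlabeled Data

Now give the experts and the decoder a common sample $\mathcal U$, drawn independently from the marginal distribution of $X$.

**Theorem 4.** (a) If $|\mathcal U|=n$, then for every class of $N$ hypotheses there is a voting scheme such that every realizable $P$ has
$$\operatorname{err}(P)\le\frac{12K(1+\log N)}{Rn}.$$

(b) Fix $K,R,m,B$. For all sufficiently large $N$, all $n$, every size of $\mathcal U$, and every local scheme for $\mathcal H_N$ with these parameters, some realizable $P$ has
$$\operatorname{err}(P)\ge\frac1{16}\min\Big\{1,\ \frac{K\log N}{16Rn}\Big\}.$$

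The idea in (a) is to make all experts that share a group commit the same mistakes. We then pay once per group instead of once per expert. Each group uses the rule of Liu, Lee, Yu and Li [4] for learning from positive and unlabeled examples.

*Proof of (a).* For each group $\Gamma$, consider the hypotheses consistent with the training examples whose labels lie in $\Gamma$. Let $h_\Gamma$ be the one that maps the fewest points of $\mathcal U$ into $\Gamma$, with ties broken in a fixed order. Every expert containing $\Gamma$ can compute it.

Let $h^*$ be the true hypothesis. For a fixed $h$, define the disjoint sets
$$A_h=\{x:h^*(x)\in\Gamma,\ h(x)\ne h^*(x)\},\qquad C_h=\{x:h^*(x)\notin\Gamma,\ h(x)\in\Gamma\},$$
with probabilities $\alpha$ and $\gamma$. If $h_\Gamma=h$, then no training input lies in $A_h$. Also $\mathcal U$ has at least as many points in $A_h$ as in $C_h$, because $h^*$ was a candidate. Markov's inequality, applied to $3/2$ raised to the difference of these counts, gives
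$$\mathbb P(h_\Gamma=h)\le(1-\alpha)^n\Big(1+\frac\alpha2-\frac\gamma3\Big)^n\le\exp\Big(-\frac{n(\alpha+\gamma)}3\Big).$$
Integrating the union bound as before, $X$ lies in $A_{h_\Gamma}\cup C_{h_\Gamma}$ with probability at most $3(1+\log N)/n$.

The expert for $\Gamma\cup\Gamma'$ outputs $h_\Gamma(X)$ if this lies in $\Gamma$. Otherwise it outputs $h_{\Gamma'}(X)$ if this lies in $\Gamma'$, and otherwise it answers arbitrarily. If $X$ avoids the exceptional sets of all $G\le4K/R$ groups, every expert that knows $Z$ outputs $Z$. Apply (1). ∎

At $R=K$, Theorems 3 and 4 give the same rate. The factor $K/R$ saved by unlabeled data is therefore a consequence of locality.

## VI. Discussion and Future Work

Our lower bounds are worst-case statements, and we do not claim that they explain the size of the gap observed on CIFAR-10. The distributions in Theorem 1 have very small margins, which depend on $m$ and $B$. Likewise, the threshold on $N$ in Theorems 3 and 4 depends on $K$, $m$ and $B$. Some such dependence is necessary: on a fixed finite input space, a large enough alphabet lets the experts forward their data. It would be useful to know the tradeoff between sample size, margin and output length.

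We have not determined the linear rate when $d<9$, or when $d$ is much smaller than both $R$ and $\log(K/R)$. Our method cannot close the latter gap. For $R>q$, an $(R,q)$-sparse multigraph has edge multiplicities at most $q$ and contains no complete bipartite graph with $q+1$ vertices on each side. For fixed $q$ it therefore has $o(K^2)$ edges. Whether redundant experts can exploit low dimension remains open, as does the non-realizable case.

## VII. Related Work

### A. Local Experts and Multiclass Reductions

Ahn, Özgür and Pilanci [1] introduced the model of $R$-class experts, the covering condition and the voting decoder. Their theorems count experts that are assumed correct on their own classes. They examine limited training data only experimentally.

The closest sample complexity result we know is due to Daniely, Sabato and Shalev-Shwartz [5]. They show that linear classifiers have Natarajan dimension $\widetilde\Theta(Kd)$, whereas all-pairs combinations of halfspaces have dimension $\widetilde\Theta(K^2d)$. This anticipates our rate at $R=2$. However, their lower bound concerns learning the larger all-pairs class, which is equally hard for a centralized learner. It leaves open whether well-designed pairwise experts can learn a *linear* target at the centralized rate. Theorem 1 rules this out for every training rule and decoder, and it treats general $R$.

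Papageorgiou et al. [6] bound the number of random hyperplanes needed to distinguish $K$ Gaussian classes. Diao, Li and He [7] propose training local models to recognize unknown classes in one-shot federated learning. Such abstentions are permitted by Definition 1.

### B. Communication in Distributed Learning

Balcan et al. [8], Daumé et al. [9] and Braverman et al. [10] study the communication needed to learn from data divided among several parties. In our problem the division is by label, the parties' data overlap heavily, and the resource being minimized is the sample size. The overlap leads to the number-on-the-forehead model, where we use Sherstov's lower bound for unique set disjointness [11].

### C. Singular Integrals

Cancellation for multilinear Hilbert transforms was proved by Tao [12], extended to the simplex transform by Zorin-Kranich [13], and made quantitative by Durcik, Kovač and Thiele [2]. Lemma 3 restates this cancellation in probabilistic terms. Hiding a sign at a random scale is also the idea behind two-party lower bounds for the greater-than function [14].

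## Appendix

### A. Proof of Lemma 1

For the first claim, put $\beta=(R/(12K))^{2/q}$ and $M=\lfloor\beta qK^2/(24R)\rfloor$. Choose $M$ edges independently and uniformly from the $\binom K2\ge K^2/4$ pairs.

Suppose sparsity fails for a set $S$ and an edge set $F$. Let $V$ be the set of endpoints of $F$, and let $A=V\cap S$. Write $u=|V|\ge2$ and $a=|A|\le\min\{u,R\}$. Every vertex of $V$ has degree greater than $q$ in $F$. So at least $t=\lceil qu/2\rceil$ edges lie inside $V$ and meet $A$.

For fixed $V$ and $A$, this has probability at most
$$\binom Mt\Big(\frac{4au}{K^2}\Big)^t\le\Big(\frac{24Ma}{qK^2}\Big)^t\le\Big(\frac{\beta a}R\Big)^t\le\beta^{qu/2}\Big(\frac aR\Big)^u\le\Big(\frac u{12K}\Big)^u.$$
Here we used $\binom Mt\le(3M/t)^t$ and $t\ge qu/2\ge u$. There are at most $\binom Ku2^u\le(6K/u)^u$ choices of $(V,A)$. The total failure probability is therefore at most $\sum_{u\ge2}2^{-u}<1$.

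If $M=0$, use a single edge instead. In either case we obtain at least $\beta qK^2/(48R)$ edges, and $\beta\ge\frac1{12}(R/K)^{2/q}$.

For the second claim, join every pair by $\lfloor q/R\rfloor\ge q/(2R)$ parallel edges. Consider a nonempty set of edges meeting $S$. An endpoint outside $S$ has degree at most $R\lfloor q/R\rfloor\le q$ in this set. If there is no such endpoint, all the edges lie inside $S$, and every degree is again at most $q$. ∎

### B. Proof of Lemma 3

Put $L=\log(1/\delta)$. Theorem 1 of [2] gives, for Schwartz functions $F_1,\dots,F_m$ on $\mathbb R^{m-1}$,
$$\left|\int_{\delta\le|s_1+\dots+s_m|\le1}\frac{\prod_iF_i\big((s_l)_{l\ne i}\big)}{s_1+\dots+s_m}\,ds\right|\le C_mL^{1-2^{2-m}}\,\|F_1\|_{2^{m-1}}\prod_{i=2}^m\|F_i\|_{2^{m-i+1}},\tag{3}$$
where $C_m$ depends only on $m$. The reciprocals of the exponents sum to one. By Hölder's inequality the truncated integral is continuous in these norms, so (3) extends to bounded measurable functions of compact support.

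The vector $(s_1,\dots,s_m)$ lies in $[-m,m]^m$ and has density
$$\frac{\mathbf 1\{s_1,\dots,s_{m-1}\in[0,1]\}\ \mathbf 1\{\delta\le|\sum_is_i|\le1\}}{2L\,|\sum_is_i|}.$$
Fix $\alpha\in[B]^m$. For $i<m$, let $F_i$ be the indicator of $\{a_i=\alpha_i\}\cap[-m,m]^{m-1}$. Let $F_m$ be the indicator of $\{a_m=\alpha_m\}\cap[0,1]^{m-1}$. Writing $a=(a_1,\dots,a_m)$, we see that $\mathbb E[\operatorname{sgn}(\tau)\mathbf 1\{a=\alpha\}]$ equals the integral in (3) divided by $2L$. Its absolute value is thus at most $C'_mL^{-2^{2-m}}$, where $C'_m$ depends only on $m$.

The best guess of $\operatorname{sgn}\tau$ from $a$ succeeds with probability
$$\frac12+\frac12\sum_\alpha\big|\mathbb E[\operatorname{sgn}(\tau)\mathbf 1\{a=\alpha\}]\big|\le\frac12+C'_mB^mL^{-2^{2-m}}.$$
This is at most $5/8$ once $\delta$ is small enough. ∎

### C. Proof of Theorem 3(b)

We use the following result of Sherstov [11]. In *unique set disjointness*, the input is $z^1,\dots,z^\ell\in\{0,1\}^m$, with the promise that at most one $z^t$ is the all-ones vector. Player $i$ sees every bit except $z^1_i,\dots,z^\ell_i$. Deciding whether the all-ones vector occurs, with public randomness and error at most $1/3$, requires $\Omega(\sqrt\ell/(2^mm))$ bits of broadcast communication.

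#### 1) The construction

Put $b=\lfloor\log_2N/(8K^2R^2)\rfloor$. Join each pair of classes by $K^2$ ordered *blocks* of $b$ parallel edges. For large $N$, the number of edges is $M\ge K^2\log N/(64R^2)$.

A *row* assigns to every edge one of its endpoints. A pair $j<k$ is *simple* in a row if it has a block such that the row equals $j$ on all earlier blocks and $k$ on all later blocks. A *decoy* is a row in which at most $R^2$ pairs are not simple. Once $b\ge1+2\log_2K$, the number of decoys is at most
$$2^{\binom K2}\,(K^22^b)^{\binom K2}\,2^{R^2K^2b}\le2^{2R^2K^2b}\le N^{1/4}.$$

Let $Q=\lfloor\sqrt N\rfloor$. For a multiset $U$ of at most $N/2$ rows, form a random $N\times M$ matrix $A(U)$ as follows.

1. Include each decoy a number of times chosen independently and uniformly from $[Q]$.
2. Add the rows of $U$.
3. Pad with copies of $(1,\dots,1)$ until there are $N$ rows.
4. Put the rows in uniformly random order.

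Adding one decoy to $U$ changes the law of $A(U)$ by at most $1/Q$ in total variation.

Choose a row $\sigma$ uniformly at random. Let $x_e$ be column $e$ of $A(\{\sigma\})$, with label $\sigma_e$, and let $x_*=(1,\dots,1)$. These labels are realized by $h_t$, where $t$ is the position of $\sigma$ in the matrix.

#### 2) Adding a row is undetectable

Fix $\sigma$ and sampled indices for which the test example is fresh, with edge $e_0$. Run the scheme with the columns of $A(U)$ as inputs and with training labels given by $\sigma$. Let $\pi(U)$ be the probability, over $A(U)$ and $\omega$, that it predicts $\sigma_{e_0}$.

A *window row* is specified by integers $0\le\alpha\le\beta\le K^2$ for each pair $j<k$. On that pair it equals $j$ on blocks $1,\dots,\alpha$, agrees with $\sigma$ on blocks $\alpha+1,\dots,\beta$, and equals $k$ on the remaining blocks. The *width* of the pair is $\beta-\alpha$. We require the pair containing $e_0$ to have width $K^2$. The row $\sigma$ is itself a window row, of total width at most $K^4$.

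Let $\Delta_N(W,u)$ be the supremum of $|\pi(U+\rho)-\pi(U)|$ over all window rows $\rho$ of total width at most $W$ and all multisets with $|U|\le u$. The supremum also ranges over all schemes with the given $K,R,m,B$, all $n$, all $\sigma$, and all sampled indices as above. An empty supremum is zero.

**Lemma 4.** For fixed $W$ and $u$, we have $\Delta_N(W,u)\to0$ as $N\to\infty$.

*Proof.* We use induction on $W$, for all $u$ simultaneously. The case $W=0$ is vacuous. Let $\rho$ have total width at most $W$, and call a pair *wide* if its width is at least two. Pairs that are not wide are simple. So if at most $R^2$ pairs are wide, then $\rho$ is a decoy and $|\pi(U+\rho)-\pi(U)|\le1/Q$.

Otherwise there are at least $R^2$ wide pairs besides the pair of $e_0$. Each $\mathcal Y_i$ contains fewer than $R^2$ pairs. For each $i$ we can therefore choose one of these wide pairs, together with an endpoint $k_i\notin\mathcal Y_i$.

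Define the *trim* of expert $i$ on its chosen pair: decrease $\beta$ by one if $k_i$ is the smaller endpoint, and increase $\alpha$ by one if it is the larger. In either case, only entries with $\sigma_e=k_i$ change.

For $z\in\{0,1\}^m$, obtain $\rho(z)$ from $\rho$ by applying the trims of all experts with $z_i=0$. Identical trims are applied only once. Distinct trims affect distinct blocks, because the chosen pairs are wide. Consequently:

- $\rho(1,\dots,1)=\rho$, and every other $\rho(z)$ is a window row of total width at most $W-1$;
- the entries of $\rho(z)$ at edges with $\sigma_e\in\mathcal Y_i$ do not depend on $z_i$;
- the entry at $e_0$ does not depend on $z$.

Given a disjointness instance $z^1,\dots,z^\ell$, the players simulate the scheme on
$$A\big(U+\rho(z^1)+\dots+\rho(z^\ell)\big).$$
They draw the multiplicities, the row order and $\omega$ publicly. Player $i$ can compute the test column and every column with label in $\mathcal Y_i$, so it can announce $a_i$. All players then evaluate the decoder. This costs $m\lceil\log_2B\rceil$ bits.

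Remove, one at a time, the rows $\rho(z^t)$ for which $z^t$ is not all ones. This shows that the probability of predicting $\sigma_{e_0}$ is within $\ell\,\Delta_N(W-1,u+\ell)$ of $\pi(U+\rho)$ if the all-ones vector occurs. It is within the same distance of $\pi(U)$ if that vector does not occur.

Fix $\eta\in(0,1)$. For any fixed $\ell$, the induction hypothesis makes this distance at most $\eta/4$ for large $N$. If $|\pi(U+\rho)-\pi(U)|\ge\eta$, then $O(\eta^{-2})$ independent repetitions solve unique set disjointness, at a cost independent of $\ell$. Choosing $\ell$ large in terms of $m$, $B$ and $\eta$ contradicts [11]. Hence $\limsup_N\Delta_N(W,u)\le\eta$, and $\eta$ was arbitrary. ∎

#### 3) Main proof

By Lemma 4, $\pi(\{\sigma\})\le\pi(\emptyset)+1/4$ for large $N$. The matrix $A(\emptyset)$ is independent of $\sigma$, and $e_0$ does not occur in training. So when $U=\emptyset$, the prediction is independent of $\sigma_{e_0}$, and the average of $\pi(\emptyset)$ over $\sigma$ is at most $1/2$. The scheme therefore errs on a fresh example with probability at least $1/4$. Apply (2). ∎

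### D. Proof of Theorem 4(b)

Join each pair of classes by $b=\lfloor\log_2N/(2RK)\rfloor$ parallel edges. For large $N$ we have $M\ge K\log N/(16R)$. Form an $N\times M$ matrix with independent entries, where each entry of column $e$ is a uniformly random endpoint of $e$.

For an edge $e_0$, a *predictor* is a map from rows to $[K]$ of the form $\gamma(a_1,\dots,a_m)$. Here $a_i\in[B]$ may depend only on the row's entries at edges other than $e_0$ that meet $\mathcal Y_i$. These entries take at most $2^{RKb}\le\sqrt N$ joint values. So there are at most $K^{B^m}B^{m\sqrt N}$ predictors.

Condition on all columns other than $e_0$. A fixed predictor then matches the entry at $e_0$ independently in each row, with probability at most $1/2$. By Hoeffding's inequality, it matches in at least $3N/4$ rows with probability at most $\exp(-N/8)$. For large $N$,
$$MK^{B^m}B^{m\sqrt N}\exp(-N/8)<1.$$
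We can therefore fix a matrix in which, for every $e_0$, every predictor is wrong on at least a quarter of the rows.

Let $x_e$ be column $e$, let $x_*=(1,\dots,1)$, and choose the target $h_t$ with $t$ uniform on $[N]$. The marginal distribution of $X$ does not depend on $t$. Condition on $\mathcal U$, on $\omega$, and on sampled indices for which the test example is fresh, with edge $e_0$. Then $t$ is still uniform, and the scheme's output is a predictor for $e_0$ applied to row $t$. It is wrong with probability at least $1/4$, and (2) completes the proof. ∎
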